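# Limits of Transit Priority: Three Regimes of Bus Delay on Mixed-Use Lanes in Sparse Connected Vehicle Environments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Max-pressure control; Transit signal priority; Connected vehicle; Heavy traffic; Delay lower bound

**Abstract.** Transit-MP (Tan et al., 2025) uses connected vehicle (CV) data to give signal priority to buses that share lanes with cars. Its theory concerns stability and leaves open how much priority a stable network can offer. We answer this question, up to constant factors, for point-queue networks running at a fraction $1-\varepsilon$ of capacity. In our model, buses queue behind cars but use no discharge capacity, and no movement sends all its cars onto bus routes.

As $\varepsilon\to0$, the least mean bus trip time has order $1$, $\log(1/\varepsilon)$ or $1/\varepsilon$, and two finite tests decide which. The lower bounds hold even if the controller sees every vehicle and knows the dwell times. They are attained by centralized controllers that know the demand and turning ratios and observe only the queue positions of CVs. These controllers also keep the total queue at its optimal order. Any positive penetration rate suffices if car trips start on every movement; otherwise we assume full penetration.

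In contrast, if trips start on every movement and every movement is reachable from a bus route, Transit-MP is either unstable or has bus trip times of order at least $1/\varepsilon$, whatever the occupancies. Examples show that this happens in networks where the optimum is bounded or logarithmic.

## 1. Introduction

Max-pressure (MP) control selects signal phases by comparing upstream and downstream traffic states. In point-queue networks, the original rule stabilizes every demand inside the capacity region (Tassiulas and Ephremides, 1992; Varaiya, 2013). Transit signal priority asks for more: the network should remain stable, and buses should wait little. On a mixed-use lane these goals interact, because a bus cannot move until the cars ahead of it have moved.

Two streams of work bear on this problem. The first adds transit priority to MP control. Xu et al. (2022) imposed priority constraints for buses on dedicated lanes. Ahmed et al. (2024) multiplied pressures by occupancy and proved stability at isolated intersections. Tan et al. (2025) proposed Transit-MP, which weights upstream CV travel times by occupancy and accounts for dwell at stations, together with a variant that uses historical data when CVs are sparse. Sun et al. (2026) combined a controller of this kind with eco-driving, and Al Asif et al. (2026) review the area. These studies measure the benefit to buses by simulation. To our knowledge, *the least bus delay compatible with network stability has not been determined.*

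The second stream studies queueing networks near capacity. Stolyar (2004) and Eryilmaz and Srikant (2012) analyzed the workload that accumulates at a bottleneck. Bell and Williams (2001) used logarithmic safety stocks to keep servers busy. The closest results are those of Meyn (2005, 2009), who obtained average cost within a logarithmic term of the optimum for classes of fully observed networks. Moving queues away from buses is also established traffic practice (Wu and Hounsell, 1998). These works do not tell us *which prescribed sets of queues can be kept short when several bottlenecks interact, when a logarithm is unavoidable, or whether sparse observations change the answer.*

This study makes three contributions. 1) Under the assumptions of Section 2, we divide networks with bus routes into three classes and prove lower bounds of order $1$, $\log(1/\varepsilon)$ and $1/\varepsilon$ for all stabilizing controllers. Cycles and any number of bottlenecks are allowed. 2) We attain each bound, with total queues of the optimal order $1/\varepsilon$. If trips start on every movement, any positive CV penetration rate suffices. 3) We give conditions under which Transit-MP cannot do better than $1/\varepsilon$. They hold in networks of all three classes.

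Several tools are borrowed. Siphons come from Petri net theory (Murata, 1989). Reversing a queue's drift at a threshold, and the resulting logarithmic tradeoffs, appear in Berry and Gallager (2002) and Neely (2006). Our placeholder cars are a form of dummy packet (Rao and Ephremides, 1988). Reading a queue from its last probe vehicle follows Comert and Cetin (2009).

## 2. Preliminaries

### 2.1 Network definition

We use a store-and-forward model in the style of Varaiya (2013), with unlimited storage and no switching loss. Tan et al. (2025) use links of finite length, and we do not rely on their stability theorem.

**Cars.** Each movement $m\in\mathcal M$ has a first-in-first-out queue, initially empty, holding $Q_m(t)$ cars at the start of slot $t$. Each intersection has a list of phases, and every movement belongs to some phase. A signal state $s\in\{0,1\}^{\mathcal M}$ selects one phase per intersection. In slot $t$ the controller chooses $s(t)$ and releases
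$$d_m(t)\le\min\{c_ms_m(t),\,Q_m(t)\}$$
cars, where the saturation flow $c_m$ is a positive integer. Thus a green may be cut short.

A car released from $m$ joins movement $k$ with probability $r_{mk}$ and otherwise leaves. The matrix $R=(r_{mk})$ has spectral radius below one. The number of cars entering $m$ from outside is binomial, with $n_0>\max_kc_k$ trials and mean $(1-\varepsilon)a_m$. Each entering car is a CV with probability $\pi$ and keeps that status. The draws in a slot are independent of each other, of the history and of the current decision. In particular, a car's current movement is known but its later turns are not. At most $\nu=n_0+\sum_mc_m$ cars join or leave a queue in one slot.

**Capacity.** Let $\mathcal U$ be the set of integer vectors $u$ such that $0\le u_m\le c_ms_m$ for all $m$ and some signal state $s$. Let $P$ be its convex hull. The nominal flows are $f=(I-R^\top)^{-1}a$. We assume that $f>0$ and scale $a$ so that $f\in P$ but $\lambda f\notin P$ for $\lambda>1$. The load is then $1-\varepsilon$, where $0<\varepsilon\le1/4$.

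**Buses.** There are finitely many lines, each a finite sequence of movements. The movements they use form the nonempty set $\mathcal B$ of *transit movements*, and $\mathcal C=\mathcal M\setminus\mathcal B$. Each line dispatches a bus at times $0,H,2H,\dots$. A bus runs and dwells for at most $D$ slots before it joins the back of each queue on its route. These times may be random, may depend on the past, and may be announced in advance as part of the history.

A queued bus crosses in the first green slot by the end of which all cars ahead of it have left. It uses no discharge capacity itself. Let $T_{l,i}\ge1$ be the number of slots that bus $i$ of line $l$ spends in the network. The objective is
$$T=\limsup_{n\to\infty}\frac1n\sum_{i<n}\sum_l\mathbb E\,T_{l,i}.$$

**Assumption 1 (Cars can leave the bus routes).** For every $m$, $\sum_{k\in\mathcal B}r_{mk}<1$.

This assumption is in force throughout. It holds if a released car can always end its trip or take a turn that no bus takes.

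**Controllers.** A general controller may use the whole history of all vehicles and may randomize. Let $\hat Q_m$ be the number of cars in queue $m$ up to and including its last connected vehicle, or $0$ if there is none. Buses count as connected. A *CV-based* controller uses only the history of $\hat Q$, the model parameters and its own random draws.

We write $|\cdot|$ for the maximum norm, $\Delta Z(t)=Z(t+1)-Z(t)$, and
$$\langle Z\rangle=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,Z(t).$$
A controller is *stabilizing* if $\langle|Q|\rangle<\infty$. The positive constants $C$ and $\kappa$ may change from line to line. They depend on the network, $a$, $\pi$ and the bus parameters, but not on $\varepsilon$ or the controller.

### 2.2 Transit-MP

Transit-MP uses the weights
$$w^d_m=\sum_v\beta_v\tau_v,\qquad w^u_m=\sum_v\beta_vp_v\tau_v,$$
summed over the CVs of movement $m$. Here $p_v\ge1$ is the occupancy, and $\tau_v$ is the time spent on the link divided by a fixed positive link constant. The indicator $\beta_v$ is $0$ for a bus that has not left its last station and $1$ otherwise. In our model, time on the link is time in the queue, plus at most $D$ slots for a bus.

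Tan et al. (2025) set the saturation flow of $m$ to zero unless
$$w^d_m\ge\sum_kr_{mk}w^d_k.\tag{1}$$
We call (1) the *gate*. A controller *obeys the gate* if it releases cars from $m$ only when (1) holds. The pressure of $m$ is $c_m(w^u_m-\sum_kr_{mk}w^d_k)\ge0$ when (1) holds, and zero otherwise. Transit-MP selects a phase of largest total pressure at each intersection and serves the movements of that phase whose gates are open.

## 3. Limits of transit priority

### 3.1 Definitions and Lemmas

**Definition 1 (Efficient discharge).** Let $F$ be the smallest face of $P$ containing $f$. The vectors in $\mathcal E=\mathcal U\cap F$ are *efficient*.

The face $F$ is proper, it is the convex hull of $\mathcal E$, and $f$ lies in its relative interior. Fix $y$ such that $y\cdot x\le y\cdot f$ on $P$, with equality exactly on $F$. Since $P$ contains the box $[0,f]$, the point $f/2$ is interior to $P$. It also follows that $y\ge0$ and $y\cdot f>0$.

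**Definition 2 (Balanced vector).** A vector $h\in\mathbb R^{\mathcal M}$ is *balanced* if the pressure
$$u\cdot(I-R)h=\sum_mu_m\Big(h_m-\sum_kr_{mk}h_k\Big)$$
is the same for all $u\in\mathcal E$. Its entries may have either sign.

**Definition 3 (Siphon).** A nonempty set $S\subseteq\mathcal B$ is a *siphon* if every efficient $u$ with $u_S=0$ satisfies $(a+R^\top u)_S=0$. This includes the case in which no such $u$ exists.

A balanced vector describes a combination of queues that efficient decisions cannot steer. A siphon is a set of queues that efficient decisions cannot feed without also draining it.

**Definition 4 (Classes).** A network with bus routes is in

- *class III* if some nonzero balanced vector is supported on $\mathcal B$;
- *class II* if it is not in class III but has a siphon;
- *class I* otherwise.

Set $\varphi(\varepsilon)=1$, $\log(1/\varepsilon)$ and $1/\varepsilon$ in classes I, II and III, respectively.

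**Lemma 1 (Bus trip times bound transit queues).** Every controller satisfies $\langle|Q_{\mathcal B}|\rangle\le C(1+T)$.

*Proof.* Let line $l$ use movement $b$, and let $(i-1)H<t\le iH$. All cars in queue $b$ at time $t$ must leave before bus $i$ finishes its trip. Hence $Q_b(t)\le\nu(H+T_{l,i})$. Average over $t$ and sum over $b$. ∎

**Lemma 2 (Waste budget).** Under a stabilizing controller, $\mathbb E|Q(n)|/n\to0$, the time average of $\mathbb E\,d(t)$ converges to $(1-\varepsilon)f$, and $\langle\mathbf 1\{d\notin\mathcal E\}\rangle\le C\varepsilon$.

*Proof.* The increments of $|Q|$ are bounded. If $\mathbb E|Q(n)|\ge\delta n$ held for infinitely many $n$, the time averages would be unbounded. This proves the first claim. The second follows from
$$\mathbb E\,Q(n)=n(1-\varepsilon)a-(I-R^\top)\sum_{t<n}\mathbb E\,d(t).$$
Consequently $\langle y\cdot(f-d)\rangle=\varepsilon\,y\cdot f$. The function $y\cdot(f-u)$ vanishes on $\mathcal E$ and has a positive minimum on the finite set $\mathcal U\setminus\mathcal E$. This gives the third claim. ∎

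**Lemma 3 (Balanced combinations are large).** Let $h\ne0$ be balanced. Suppose that $h$ is supported on $\mathcal B$, or that $h_ka_k\ne0$ for some $k$. For small $\varepsilon$, every stabilizing controller satisfies
$$\big\langle\mathbf 1\{|h\cdot Q|>\kappa/\varepsilon\}\big\rangle\ge\kappa.$$

*Proof.* Put $Z=h\cdot Q$, so that $|\Delta Z|\le C_0$ for a constant $C_0$. Condition on the history and the decision $d(t)$.

**The drift is small.** The conditional mean of $\Delta Z$ is
$$\mu=\big((1-\varepsilon)f-d\big)\cdot(I-R)h.$$
If $d$ is efficient, then $(f-d)\cdot(I-R)h=0$, because $f$ is a convex combination of efficient vectors. Lemma 2 gives $\langle|\mu|\rangle\le C\varepsilon$.

**The variance is bounded below.** If $h_ka_k\ne0$, outside arrivals at $k$ contribute a variance bounded away from zero. Otherwise $h$ is supported on $\mathcal B$, and we pick $k$ with $h_k\ne0$. Since $a_k=0$ and $f_k>0$, some $r_{mk}$ is positive. A car released from $m$ next contributes $h_k$ to $Z$ with positive probability. By Assumption 1, it contributes $0$ with positive probability. The conditional variance is therefore at least a constant times $d_m$. In both cases $\langle(\Delta Z)^2\rangle\ge v$ for a constant $v>0$.

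**Combining the two.** Let $L=\kappa/\varepsilon$. Let $\phi$ be the even, continuously differentiable function that equals $z^2/2$ for $|z|\le L+C_0$ and is linear beyond. By convexity,
$$\phi(Z+\Delta Z)-\phi(Z)\ge\phi'(Z)\Delta Z+\tfrac12(\Delta Z)^2\mathbf 1\{|Z|\le L\}.$$
Lemma 2 gives $\mathbb E\,\phi(Z(n))/n\to0$. Averaging over time yields
$$\big\langle(\Delta Z)^2\mathbf 1\{|Z|\le L\}\big\rangle\le2(L+C_0)\langle|\mu|\rangle\le C(\kappa+\varepsilon).$$
For small $\kappa$ and $\varepsilon$ this is at most $v/2$. Hence $C_0^2\langle\mathbf 1\{|Z|>L\}\rangle\ge v/2$. ∎

**Lemma 4 (Siphons need logarithmic stock).** If $S$ is a siphon, then for small $\varepsilon$ every stabilizing controller satisfies $\langle\sum_{b\in S}Q_b\rangle\ge\kappa\log(1/\varepsilon)$.

*Proof.* Put $Z=\sum_{b\in S}Q_b$. Call a slot *active* if its discharge is inefficient or releases a car from $S$. In an inactive slot no car joins or leaves $S$. By Lemma 2, active slots have frequency at least $(1-\varepsilon)f_b/c_b$ for any $b\in S$.

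Since $a_m\le f_m\le c_m<n_0$, Assumption 1 gives a constant $p\in(0,1/2]$ with the following property. Given the history and the decision, no car joins $S$ in the slot with probability at least $p$.

Fix a horizon $n$ and an integer $k$. Consider an active slot $t<n$ with $Z(t)\le k$. With conditional probability at least $p^{k+1}$, no car joins $S$ in the first $k+1$ active slots of $[t,n)$, or in all of them if there are fewer. There are fewer for at most $k$ active slots $t$. Otherwise, on this event, one of those $k+1$ slots is inefficient, because $S$ cannot release $k+1$ cars.

Each inefficient slot is counted in this way for at most $k+1$ values of $t$. Letting $n\to\infty$ and using Lemma 2,
$$p^{k+1}\big\langle\mathbf 1\{\text{active},\ Z\le k\}\big\rangle\le C(k+1)\varepsilon.$$
Take $k=\lfloor\log(1/\varepsilon)/(2\log(1/p))\rfloor$. The frequency on the left then tends to zero with $\varepsilon$. Thus $Z>k$ with frequency bounded away from zero. ∎

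### 3.2 Lower bounds for all controllers

**Theorem 1 (Limits of transit priority).** For small $\varepsilon$, every stabilizing controller satisfies
$$T\ge\kappa\,\varphi(\varepsilon),\qquad\langle|Q|\rangle\ge\kappa/\varepsilon.$$

*Proof.* In class I, use $T\ge1$. In class II, combine Lemmas 1 and 4. In class III, combine Lemmas 1 and 3. For the second bound, $h=(I-R)^{-1}y$ is balanced and $h\cdot a=y\cdot f>0$, so Lemma 3 applies. ∎

The theorem allows full observation and announced dwell times. Higher penetration and better dwell prediction therefore cannot overcome these bounds.

## 4. Attaining the limits in sparse CV environments

Throughout this section, assume that
$$\pi=1,\qquad\text{or}\qquad\pi>0\ \text{ and }\ a_m>0\ \text{ for all }m.\tag{2}$$
Let $\mathbb E_t$ denote expectation given the history at the start of slot $t$, before the controller makes its random choice.

### 4.1 Virtual queues

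The controller keeps a count of fictitious *placeholders* for each movement, initially zero. Let $X_m$ be $Q_m$ plus this count, and let $N_m=Q_m-\hat Q_m$ be the number of hidden cars. The controller knows $\hat X_m=X_m-N_m$.

In each slot it draws $u\in\mathcal U$ and selects a signal state that permits $u$. Movement $m$ releases $d_m=\min\{u_m,\hat Q_m\}$ cars and $u_m-d_m$ placeholders. To make this possible, it first creates $\ell_m=(u_m-\hat X_m)^+$ new placeholders. Released placeholders are routed according to $R$ by the controller's own draws. Thus $X\ge Q$ and
$$\Delta X=\xi+\ell,\qquad|\xi|\le\nu,\qquad\mathbb E_t\xi=(1-\varepsilon)a-(I-R^\top)\mathbb E_tu.\tag{3}$$
Here $0\le\ell_m\le\nu$, and $\ell_m=0$ if $\hat X_m\ge\nu$. Also, $\hat X_m$ falls by at most $u_m$ in a slot.

The hidden count $N_m$ rises by at most $\nu$ per slot. By (2), there is a constant $p_0\in(0,1)$ such that $N_m(t+1)\le\nu$ with conditional probability at least $p_0$. Indeed, either $N\equiv0$, or a CV enters $m$ from outside with at least that probability. Therefore $\mathbb E_tN_m(t+1)\le(1-p_0)N_m(t)+\nu$, and
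$$\langle N_m\rangle\le\nu/p_0.\tag{4}$$

### 4.2 Definitions and Lemmas

Let $G=(I-R^\top)\operatorname{span}\{u-f:u\in\mathcal E\}$. The balanced vectors are exactly the vectors orthogonal to $G$.

**Lemma 5 (Steering).** There is $\eta_0\in(0,1]$ with the following property. For all $g\in G$ and $z\in\mathbb R^{\mathcal M}$ with $|g|,|z|\le\eta_0$, some distribution on $\mathcal U$ gives
$$\mathbb E_t\xi=g+\varepsilon z,\qquad\mathbb E_tu\ge f/2.$$

*Proof.* Put $g'=(I-R^\top)^{-1}g$ and $z'=(I-R^\top)^{-1}z$. By (3), the required mean of $u$ is
$$(1-\varepsilon)f-g'-\varepsilon z'=(1-2\varepsilon)\Big(f-\frac{g'}{1-2\varepsilon}\Big)+2\varepsilon\,\frac{f-z'}2.$$
For small $\eta_0$, the first point on the right lies in $F$, because $g'$ is parallel to $F$. The second lies in $P$, because $f/2$ is interior. The mean therefore lies in $P$. It is at least $f/2$ for small $\eta_0$, since $\varepsilon\le1/4$. ∎

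**Lemma 6 (Drift above a random threshold).** Let $V$ and $\Theta\ge0$ be adapted processes, with $V(0)$ deterministic and $|\Delta V|\le C_1$. Suppose that $\mathbb E_t\Delta V\le-\gamma$ whenever $V>\Theta$, where $0<\gamma\le1$. Then $\langle V^+\rangle\le C(1+\langle\Theta\rangle)/\gamma$, where $C$ depends only on $C_1$.

*Proof.* Use $((V+\Delta V)^+)^2\le(V^++\Delta V)^2$ and separate the cases $V>\Theta$ and $V\le\Theta$. This gives
$$\mathbb E_t\Delta\big[(V^+)^2\big]\le-2\gamma V^++2(\gamma+C_1)\Theta+C_1^2.$$
Take expectations and average over time. ∎

**Lemma 7 (Transit queues bound bus trip times).** Suppose that an adapted process $U$ satisfies $0\le U\le C$ and
$$\mathbb E_tu_b\ge\tfrac12f_b\big(\tfrac12+\mathbb E_t\Delta U\big)\qquad\text{for all }t\text{ and }b\in\mathcal B.$$
Then $T\le C(1+\langle|X_{\mathcal B}|\rangle)$.

*Proof.* Let a bus join queue $b$ at time $\sigma$ behind $q$ cars. These cars are counted in $\hat Q_b$, and cars are released before placeholders. The bus has therefore crossed by the first time $\tau$ with $\sum_{\sigma\le t<\tau}u_b(t)>q$. Optional stopping gives, for every $n$,
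$$\mathbb E\,q+\nu\ge\tfrac12f_b\Big(\tfrac12\mathbb E\min\{\tau-\sigma,n\}-C\Big).$$
Hence the expected wait is at most $C(1+\mathbb E\,q)$.

If the bus was dispatched at time $iH$, then $q\le|Q_{\mathcal B}(iH)|+\nu(\sigma-iH)$. Induction along the route gives $\mathbb E\,T_{l,i}\le C(1+\mathbb E|Q_{\mathcal B}(iH)|)$. Finally, $|Q_{\mathcal B}(iH)|\le|X_{\mathcal B}(t)|+\nu H$ for $iH\le t<(i+1)H$. ∎

In classes I and II, the restriction map $G\to\mathbb R^{\mathcal B}$ is onto. Otherwise a nonzero vector supported on $\mathcal B$ would be orthogonal to $G$. Fix a linear right inverse $J:\mathbb R^{\mathcal B}\to G$ and put
$$\Pi x=x-Jx_{\mathcal B}.$$
Then $(\Pi x)_{\mathcal B}=0$, $\Pi J=0$ and $\Pi G\subseteq G$. Moreover, $\Pi x=x$ whenever $x_{\mathcal B}=0$.

Fix $\eta>0$ such that $|J\zeta|+\eta\le\eta_0$ whenever $|\zeta|\le\eta$. For an integer $K\ge\nu$ and $b\in\mathcal B$, define the desired drift
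$$\zeta_b=\begin{cases}+\eta,&\hat X_b<2K,\\-\eta,&\hat X_b\ge2K.\end{cases}$$
Call a slot *short* if $\hat X_b<2\nu$ for some $b\in\mathcal B$.

Choose $\theta>0$ with $\theta\nu\le1$, $e\theta\nu^2\le\eta$ and $(1-p_0)e^{\theta\nu}\le1-p_0/2$. Let $\psi(x)=e^{\theta x}$ for $x\le0$ and $\psi(x)=1+\theta x$ for $x\ge0$. Define
$$\Psi_1=\sum_{b\in\mathcal B}\psi(K-X_b),\qquad\Psi_2=\sum_{b\in\mathcal B}\min\{1,e^{\theta(N_b+2\nu-K)}\},\qquad\Psi=\Psi_1+\Psi_2.$$
The increments of $\Psi$ are bounded uniformly in $K$.

**Lemma 8 (Potential for short slots).** Put $C_2=(e+e^3)|\mathcal B|$ and $\kappa_0=\min\{\theta\eta,p_0\}/2$. In every slot, $\mathbb E_t\Delta\Psi_2\le C_2e^{-\theta K}$. In a slot with $\mathbb E_t\xi_{\mathcal B}=\zeta$,
$$\mathbb E_t\Delta\Psi\le C_2e^{-\theta K}-\kappa_0\mathbf 1\{\text{short}\}.$$

*Proof.* Let $\chi_b$ be the $b$-th term of $\Psi_2$. The properties of $N_b$ give
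$$\mathbb E_t\chi_b(t+1)\le(1-p_0/2)\chi_b(t)+e^{3-\theta K}.$$
This proves the first claim.

Now consider the $b$-th term of $\Psi_1$. If $X_b\ge2K$, its next value is at most $e^{1-\theta K}$. If $X_b<2K$, then $\zeta_b=\eta$. We have $\psi''\le\theta\psi'$ almost everywhere, and $\psi'(x+z)\le e\psi'(x)$ for $|z|\le\nu$. Since $\ell_b\ge0$, Taylor's formula bounds the drift of the term by
$$\psi'(K-X_b)\big(-\eta+e\theta\nu^2/2\big)\le-\tfrac12\eta\,\psi'(K-X_b).$$
The right side is negative, and it equals $-\theta\eta/2$ when $X_b\le K$. In a short slot, some $b$ has $X_b\le K$ or $\chi_b=1$. Summing the terms proves the second claim. ∎

### 4.3 Controllers of optimal order

**Theorem 2 (Attainability with CV data).** Assume (2). For small $\varepsilon$, there is a CV-based controller with
$$T\le C\varphi(\varepsilon),\qquad\langle|Q|\rangle\le C/\varepsilon.$$

*Proof.* **Class III.** Apply Lemma 5 in every slot with $g=0$ and $z=-\eta_0\mathbf 1$. Then $X_m$ has drift $-\eta_0\varepsilon$ whenever $X_m>N_m+\nu$. Lemma 6 and (4) give $\langle X_m\rangle\le C/\varepsilon$. Lemma 7 applies with $U=0$.

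**Class II.** Apply Lemma 5 in every slot with $g=J\zeta$ and $z=-\eta\mathbf 1_{\mathcal C}$. Then $\mathbb E_t\xi_{\mathcal B}=\zeta$. For $b\in\mathcal B$, the process $|X_b-2K|$ has drift at most $-\eta$ whenever it exceeds $N_b+2\nu$. Hence
$$\langle|X_b-2K|\rangle\le C,\tag{5}$$
uniformly in $K$.

For $m\in\mathcal C$, define
$$V_m=X_m-\big(J(X_{\mathcal B}-2K\mathbf 1)\big)_m+\Gamma\Psi.$$
Its increment is $(\Pi\xi)_m+\ell_m-(J\ell_{\mathcal B})_m+\Gamma\Delta\Psi$, and $\mathbb E_t(\Pi\xi)_m=-\eta\varepsilon$. The vector $J\ell_{\mathcal B}$ is bounded and vanishes outside short slots. Choose the constant $\Gamma$ so that $\Gamma\kappa_0\ge|J\ell_{\mathcal B}|$ always. Then choose $K=O(\log(1/\varepsilon))$ so that $\Gamma C_2e^{-\theta K}\le\eta\varepsilon/2$.

By Lemma 8, $V_m$ has drift at most $-\eta\varepsilon/2$ whenever $\hat X_m\ge\nu$. When $\hat X_m<\nu$,
$$V_m\le\Theta:=C\big(1+N_m+|X_{\mathcal B}-2K\mathbf 1|\big).$$
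The increments of $V_m$ are bounded uniformly in $K$, and $\langle\Theta\rangle\le C$ by (4) and (5). Lemma 6 gives $\langle V_m^+\rangle\le C/\varepsilon$. Together with (5), this gives $\langle X_m\rangle\le C/\varepsilon$. Lemma 7, with $U=0$, gives $T\le CK\le C\log(1/\varepsilon)$.

**Class I: the controller.** We keep $K$ constant and refill low transit queues by efficient decisions.

Since $\mathcal B$ is not a siphon, some efficient $u^1$ vanishes on $\mathcal B$ and has $(a+R^\top u^1)_{b_1}>0$ for some $b_1\in\mathcal B$. Repeat with $\mathcal B\setminus\{b_1\}$, and so on. This orders $\mathcal B$ as $b_1,b_2,\dots$ and gives efficient vectors $u^j$ with
$$u^j_{b_i}=0\quad(i\ge j),\qquad(a+R^\top u^j)_{b_j}>0.$$
By (2), playing $u^j$ raises $\hat X_{b_j}$ with probability at least a constant $q_0>0$.

The controller has two modes. Slot $0$ is a *refill* slot. Slot $t+1$ is a refill slot if slot $t$ was a refill slot or was short, and $\hat X_b(t+1)<2K$ for some $b\in\mathcal B$. All other slots are *normal*. The controller also keeps a vector $Y\in G$ with $Y_{\mathcal B}=0$, initially zero.

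- In a refill slot it plays $u^j$, where $j$ is the least index with $\hat X_{b_j}<2K$. Then $\mathbb E_t\xi=g+\varepsilon z$ with $g=(I-R^\top)(f-u^j)\in G$ and $z=-a$.
- In a normal slot it applies Lemma 5 with $g=J\zeta-\eta Y/\max\{\eta,|Y|\}$ and $z=-\eta\mathbf 1_{\mathcal C}$.

In both modes it sets $\Delta Y=\Pi g$. In a normal slot, therefore, $\mathbb E_t\xi_{\mathcal B}=\zeta$ and $|Y(t+1)|=(|Y(t)|-\eta)^+$.

A normal slot starts with $\hat X_b\ge\nu$ for all $b\in\mathcal B$. A refill slot serves a transit movement only if its $\hat X_b$ is at least $2K$. Hence $\ell_{\mathcal B}=0$ in every slot.

**Class I: refill slots are rare.** Define $\gamma_j=(1+\nu\sum_{i<j}\gamma_i)/q_0$ and
$$\Phi=\sum_j\gamma_j(2K-\hat X_{b_j})^+.$$
Consider a refill slot with index $j$. Term $j$ does not rise, and it falls by at least $\gamma_j$ with probability at least $q_0$. Later terms do not rise, and each earlier term $i$ rises by at most $\nu\gamma_i$. Thus $\mathbb E_t\Delta\Phi\le-1$.

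Put $\Lambda=(1+2K\sum_j\gamma_j)/\kappa_0$ and $\delta=\Lambda C_2e^{-\theta K}$. Choose a constant $\Gamma$ such that $\Gamma-\eta$ is at least $\nu$, $|\Pi a|$ and every $|\Pi(I-R^\top)(f-u^j)|$. Since $\delta\to0$ as $K\to\infty$, we can fix $K$, independently of $\varepsilon$, so that $\delta\le1/2$ and $\Gamma\delta\le\eta/2$. Define the bounded process
$$U=\Lambda\Psi_2+\begin{cases}\Lambda\Psi_1&\text{in a normal slot},\\1+\Phi&\text{in a refill slot}.\end{cases}$$
We claim that
$$\mathbb E_t\Delta U\le\delta-\mathbf 1\{\text{refill}\}.\tag{6}$$
There are three cases.

1. If the slot is normal and not short, the next slot is normal, and Lemma 8 gives (6).
2. If the slot is normal and short, then $U(t+1)\le\Lambda\Psi(t+1)+\Lambda\kappa_0$. The negative term in Lemma 8 cancels $\Lambda\kappa_0$.
3. If the slot is a refill slot, the next slot is normal only if $X_b(t+1)\ge2K$ for all $b\in\mathcal B$. In that event $\Lambda\Psi_1(t+1)\le\delta\le1$. So in either event $U(t+1)\le\Lambda\Psi_2(t+1)+1+\Phi(t+1)$, which gives (6).

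**Class I: queue bounds.** By (6) and the choice of $\Gamma$, the following hold in both modes:

- for $b\in\mathcal B$, $X_b+\Gamma U$ has drift at most $-\eta/2$ when $X_b\ge2K+N_b$;
- $|Y|+\Gamma U$ has drift at most $-\eta/2$ when $|Y|\ge\eta$.

Since $U$ is bounded, Lemma 6 gives $\langle|X_{\mathcal B}|\rangle+\langle|Y|\rangle\le C$.

For $m\in\mathcal C$, put $V_m=(\Pi X)_m-Y_m+\varepsilon\Gamma U$. Because $\ell_{\mathcal B}=0$,
$$\mathbb E_t\Delta(\Pi X-Y)=\varepsilon\Pi z+\mathbb E_t\ell.$$
By (6), $V_m$ has drift at most $-\eta\varepsilon/2$ in both modes whenever $\hat X_m\ge\nu$. Otherwise $V_m\le C(1+N_m+|X_{\mathcal B}|+|Y|)$. Lemma 6 gives $\langle V_m^+\rangle\le C/\varepsilon$, and hence $\langle X_m\rangle\le C/\varepsilon$.

Finally, $\mathbb E_tu_b\ge\tfrac12f_b\mathbf 1\{\text{normal}\}$, and (6) gives $\mathbf 1\{\text{normal}\}\ge\tfrac12+\mathbb E_t\Delta U$. Lemma 7 yields $T\le C$. ∎

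## 5. Bus delay under Transit-MP

The controllers above allow long car queues next to short transit queues. Transit-MP ties neighboring queues together, which can force congestion back onto the bus routes. To state this precisely, start from $\mathcal A=\mathcal B$ and enlarge $\mathcal A$ by two rules.

- **Rule 1.** If $m\in\mathcal A$ and $r_{mk}>0$, add $k$.
- **Rule 2.** Let $m$ and $k$ belong to the same intersection. If every phase containing $m$ lies in $\mathcal A$, and every $j$ with $r_{kj}>0$ lies in $\mathcal A$, add $k$.

Let $\mathcal B_1$ be the closure under Rule 1, and let $\mathcal B_2$ be the closure under both rules.

**Theorem 3 (Bus delay under Transit-MP).** Let $\pi>0$ and $a_m>0$ for all $m$.

(a) Suppose that $\mathcal B_1$ supports a nonzero balanced vector. For small $\varepsilon$, every stabilizing controller that obeys the gate has $T\ge\kappa/\varepsilon$.

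(b) Suppose that $\mathcal B_2$ supports a nonzero balanced vector and that occupancies are at most a constant $p^{\max}$. For small $\varepsilon$, Transit-MP is either not stabilizing or has $T\ge\kappa/\varepsilon$. Here $\kappa$ may depend on $p^{\max}$.

The hypothesis of (a) holds whenever $\mathcal B_1=\mathcal M$, since $(I-R)^{-1}y$ is balanced. Part (a) places no restriction on upstream weights. It covers arbitrarily large occupancies, and also the historical-data variant mTransit-MP when that variant keeps (1).

*Proof.* Suppose that the claim fails. Then there is a sequence $\varepsilon\to0$ of stabilized systems with $\varepsilon T\to0$. Call a nonnegative process $Z$ *negligible* if $\langle\mathbf 1\{Z>\delta/\varepsilon\}\rangle\to0$ for every $\delta>0$. Finite sums of negligible processes are negligible.

By Lemma 1 and Markov's inequality, $Q_b$ is negligible for $b\in\mathcal B$. So is the number $n^{\rm bus}$ of buses in the network, since $\langle n^{\rm bus}\rangle\le T/H$. We show that each rule preserves the property that all queues in $\mathcal A$ are negligible. Below, $n=\lceil\delta/\varepsilon\rceil$ for an arbitrary fixed $\delta>0$.

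**Short queues have short waits.** Let $Q_m$ be negligible. Let $\alpha_m(t)$ be the longest current wait in queue $m$, and let $\sigma_m(t)$ be the time until $m$ next releases a car.

With probability tending to one, at least $a_mn/2$ cars enter $m$ from outside in any given $n$ slots. If $\alpha_m(t)>n$, all cars that entered during $[t-n,t)$ are present at time $t$. If $\sigma_m(t)\ge n$, all cars that enter during $[t,t+n)$ are present at time $t+n$. Hence $\alpha_m$ and $\sigma_m$ are negligible.

Put $t'=t+\sigma_m(t)$. For every $j$, we have $w^d_j\le C(Q_j+n^{\rm bus})(1+\alpha_j)$, and both factors grow at a bounded rate. Therefore
$$\sqrt{w^d_j(t')}\le C\big(1+Q_j(t)+\alpha_j(t)+n^{\rm bus}(t)+\sigma_m(t)\big).\tag{7}$$
For $m,j\in\mathcal A$, the right side is negligible as a process in $t$.

**Each rule bounds the weight of the new movement.** In Rule 1, the gate of $m$ is open at time $t'$, so $r_{mk}w^d_k(t')\le w^d_m(t')$.

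In Rule 2, the phase $\mathcal P$ selected at time $t'$ contains $m$, so $\mathcal P\subseteq\mathcal A$. Movement pressures are nonnegative, so the pressure of $k$ is at most that of $\mathcal P$. Whether the gate of $k$ is open or closed,
$$w^d_k(t')\le\sum_jr_{kj}w^d_j(t')+p^{\max}\sum_{j\in\mathcal P}c_jw^d_j(t').$$
For both rules, (7) shows that $\sqrt{w^d_k(t')}$ is negligible.

**A small weight forces a short queue.** Suppose that $Q_k(t)>3\nu n$ and $\sigma_m(t)\le n$. More than $\nu n$ of the cars present at time $t$ joined before time $t-2n$. Hence every car that joined during $[t-2n,t-n)$ is still present at time $t'$. With probability tending to one, at least $\pi a_kn/2$ CVs entered $k$ from outside in that interval. Each has waited at least $n$ slots, so $w^d_k(t')\ge\kappa n^2$. This has vanishing frequency, and therefore $Q_k$ is negligible.

All queues in the relevant closure are thus negligible. So is $|h\cdot Q|$ for the balanced vector $h$ in the hypothesis. This contradicts Lemma 3, which applies because $a>0$. ∎

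The argument for Rule 2 uses only the choice of phase. It remains valid if a closed gate merely sets the pressure to zero without holding the cars.

## 6. Evaluation on example networks

### 6.1 Networks with one bottleneck

**Corollary 1 (Almost every demand direction).** Suppose that $R$ is irreducible, $\mathcal B\ne\mathcal M$ and $\pi>0$. For almost every direction of $a>0$, a stabilizing CV-based controller achieves $T=O(\log(1/\varepsilon))$. Every stabilizing controller that obeys the gate has $T=\Omega(1/\varepsilon)$.

*Proof.* For almost every direction, $F$ is a facet. The balanced vectors are then the multiples of $(I-R)^{-1}y$, which is strictly positive by irreducibility. So the network is not in class III. Also $\mathcal B_1=\mathcal M$. Apply Theorems 2 and 3(a). ∎

The classes have a simple description in a common setting. Suppose that $a>0$ and that the phases at each intersection are disjoint. Suppose also that exactly one intersection is saturated, and that each of its phases has a unique *critical* movement maximizing $f_m/c_m$. Then $F$ is a facet, with $y_m=1/c_m$ on the critical movements and $y_m=0$ elsewhere.

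| Position of the bus routes | Least bus trip time |
|---|---|
| Some critical movement carries no bus | $\Theta(1)$ |
| All critical movements carry buses, but cars can reach one of them from a movement that does not | $\Theta(\log(1/\varepsilon))$ |
| All critical movements, and all movements upstream of them, carry buses | $\Theta(1/\varepsilon)$ |

To see this, note that the support of $(I-R)^{-1}y$ consists of the critical movements and those upstream of them. If all critical movements carry buses, they form a siphon. If one does not, serving it alone at full rate is efficient, and $a>0$ then excludes siphons.

### 6.2 Crossing bus lines

In the remaining examples, unlisted turning ratios are zero.

Movements 1 and 2 conflict at one intersection, and movements 3 and 4 conflict at an upstream one. Let all $c_m=1$, $r_{31}=r_{41}=1/4$ and $a=(3/8,1/2,1/4,1/4)$. Then $f=(1/2,1/2,1/4,1/4)$. One bus line uses 3 and then 1, and another uses 2.

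The table puts this network in class II. Rule 2 adds movement 4, so $\mathcal B_2=\mathcal M$. At every positive penetration rate, the optimum is $\Theta(\log(1/\varepsilon))$, while Transit-MP with bounded occupancies is unstable or has $T=\Omega(1/\varepsilon)$.

### 6.3 Equal flows in different classes

One intersection has phases $\{1,2\}$ and $\{3\}$ with unit saturation flows. Movement 4 is alone at an upstream intersection, with $c_4=3$. Let $\mathcal B=\{1,2\}$ and $f=(1/2,1/2,1/2,1)$. The efficient vectors have $(u_1,u_2,u_3)=(1,1,0)$ or $(0,0,1)$, with $u_4$ free. A vector $h$ supported on $\mathcal B$ is balanced exactly when
$$h_1+h_2=0,\qquad r_{41}h_1+r_{42}h_2=0.$$

If $r_{41}=r_{42}=1/4$ and $a=(1/4,1/4,1/2,1)$, then $h=(1,-1,0,0)$ is balanced. The network is in class III, although movements 3 and 4 offer unlimited storage away from the buses.

Now take $r_{42}=1/8$ and $a_2=3/8$. The flows are unchanged, but only $h=0$ solves the equations. Serving movement 3 alone is efficient, so the network is in class I. Rule 2 adds movement 3, and $(1,-2,-1,0)$ is balanced. Thus Transit-MP with bounded occupancies is unstable or has $T=\Omega(1/\varepsilon)$, while the optimum is bounded.

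### 6.4 A two-way corridor

A logarithm can be necessary even when no bus lines conflict. Intersections $i=1,2$ have phases $\{e_i,w_i\}$ and $\{x_i\}$. Buses run eastbound on $e_1,e_2$ and westbound on $w_2,w_1$. Let $\pi=1$ and $r_{e_1e_2}=r_{w_2w_1}=1/2$. The entries $e_1$ and $w_2$ have saturation flow 3 and demand 1. All other saturation flows are 1. Each cross street $x_i$ has demand $1/2$, and there is no other demand.

A discharge is efficient exactly when $u_{w_1}+u_{x_1}=u_{e_2}+u_{x_2}=1$. A balanced vector that vanishes on $x_1$ and $x_2$ is therefore zero. The set $\{w_1,e_2\}$ is a siphon, because an efficient discharge that serves neither movement must serve both cross streets. The optimum is $\Theta(\log(1/\varepsilon))$.

## 7. Conclusion and Future Work

We determined the order of the least bus trip time near capacity in point-queue networks with mixed-use lanes, under Assumption 1 and condition (2). We found that: 1) the order is $1$, $\log(1/\varepsilon)$ or $1/\varepsilon$, as decided by balanced vectors and siphons; 2) the best order for buses is compatible with the best order for total queues; 3) when trips start on every movement, the order is the same at every positive penetration rate; and 4) Transit-MP can be confined to order at least $1/\varepsilon$ where bounded or logarithmic trip times are possible. Under the hypothesis of Theorem 3(a), no choice of occupancy weights closes this gap.

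Our controllers are centralized and use the exact demand, and we have not optimized the constants or their dependence on $\pi$. It remains open whether decentralized rules can attain the same orders without knowing the demand. Finite storage, switching loss, the capacity used by buses themselves, and advance knowledge of complete car routes lie outside our model and may change the classification.

## References

Ahmed, T., Liu, H., and Gayah, V. V. (2024). OCC-MP: A max-pressure framework to prioritize transit and high occupancy vehicles. arXiv:2406.19269.

Al Asif, A., Tan, C., Gayah, V. V., and Liu, H. (2026). A review of max-pressure traffic signal control algorithms: State of the art and research opportunities. arXiv:2611.04029.

Bell, S. L. and Williams, R. J. (2001). Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Annals of Applied Probability*, 11:608–649.

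Berry, R. A. and Gallager, R. G. (2002). Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48:1135–1149.

Comert, G. and Cetin, M. (2009). Queue length estimation from probe vehicle location and the impacts of sample size. *European Journal of Operational Research*, 197:196–202.

Eryilmaz, A. and Srikant, R. (2012). Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 72:311–359.

Meyn, S. (2005). Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems*, 50:255–297.

Meyn, S. (2009). Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM Journal on Control and Optimization*, 47:3259–3294.

Murata, T. (1989). Petri nets: Properties, analysis and applications. *Proceedings of the IEEE*, 77:541–580.

Neely, M. J. (2006). Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications*, 24:1489–1501.

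Rao, R. R. and Ephremides, A. (1988). On the stability of interacting queues in a multiple-access system. *IEEE Transactions on Information Theory*, 34:918–930.

Stolyar, A. L. (2004). MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic. *Annals of Applied Probability*, 14:1–53.

Sun, D., Li, A., Tan, C., Su, Z., Ma, W., and Rinaldi, M. (2026). PriEco-DRL: Joint optimization of electric-bus eco-driving and transit-priority adaptive signals via deep reinforcement learning. arXiv:2607.15862.

Tan, C., Liu, H., Sun, D., Rinaldi, M., and van Lint, H. (2025). Transit-MP: Transit-prioritized max-pressure control in sparse connected vehicle environments. arXiv:2511.00309.

Tassiulas, L. and Ephremides, A. (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37:1936–1948.

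Varaiya, P. (2013). Max pressure control of a network of signalized intersections. *Transportation Research Part C*, 36:177–195.

Wu, J. and Hounsell, N. (1998). Bus priority using pre-signals. *Transportation Research Part A*, 32:563–583.

Xu, T., Barman, S., Levin, M. W., Chen, R., and Li, T. (2022). Integrating public transit signal priority into max-pressure signal control: Methodology and simulation study on a downtown network. *Transportation Research Part C*, 138:103614.
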